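# A Sharp Stability Threshold for Borrowing From the Future with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The borrowing-from-the-future (BFF) algorithm of Zhu, Izzo and Ying replaces the second next-state sample in Bellman residual minimization by a later increment of the trajectory. That increment may come from a different action. We determine how much of this mismatch the method tolerates, for linear features and a fixed behavior policy.

Two numbers decide the answer: $\tau$, the effect of the actions relative to the noise over one discount horizon, and $c$, the $\chi$-distance from the target policy to the behavior policy. If the law of the increments varies slowly enough with the state, the expected BFF update is stable for all features when $\tau<2(\sqrt{1+c^2}-c)$. Above this threshold, there are smooth diffusions and features for which BFF diverges almost surely at every small time step, while unbiased SGD converges. Below it, we find the exact worst-case approximation factor for $Q$-evaluation in the limit of slow variation. On-policy, it is $(4+\tau^2)/(4-\tau^2)$.

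Among all rules whose bounded surrogate is conditionally independent of the current action and next state, the best threshold is exactly $1/c$. In control, this exceeds the BFF threshold by less than 21%. We also give an example on which tabular BFF control fails to converge to the optimal value function.

## 1 Introduction

**Background.** Temporal difference (TD) methods can diverge with off-policy data and function approximation. Bellman residual minimization avoids this by descending a loss [Baird, 1995]. Its unbiased stochastic gradient, called uncorrelated sampling (US), needs two independent next states, and a trajectory supplies only one.

Zhu and Ying [2020] built the second sample from the next increment of the trajectory. Zhu, Izzo and Ying [2020], henceforth ZIY, extended this method to action-value functions. For time step $\epsilon$, they bound the long-run difference between BFF and US by $O(\epsilon\delta_*)$, where $\delta_*$ is the smallest attainable Bellman residual. Their bound is for a compact parameter set, with constants that depend on the problem and the function class.

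This leaves open whether BFF keeps the stability that motivates residual minimization. The question is most pressing for a discretized diffusion with discount factor $\gamma=e^{-\beta\epsilon}$. There the gradient of the residual can itself be of order $\epsilon$, as small as the borrowing error.

**Contributions.** We answer the question for linear features and a fixed behavior policy. The positive results concern the expected update and require slow variation in the state. The divergence results concern the stochastic iteration itself and hold with arbitrarily slow variation.

- The worst-case stability threshold of BFF is $\tau=2(\sqrt{1+c^2}-c)$, for any fixed number of borrowed steps (Theorem 3.3). For an on-policy diffusion it reads $\operatorname{Var}_a\mu(s,a)=8\beta\sigma^2$, where $\mu$ is the drift and $\sigma$ the noise level. The time step cancels.
- Below the threshold, we compute the worst-case distance between the BFF and US solutions in $Q$-evaluation (Theorem 3.4). Uniformly over features, it can be of order $\sqrt\epsilon\,\delta_*$ at fixed $\gamma$, and of order $\delta_*$ at fixed $\beta$.
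- No rule that ignores the current action and transition when forming its surrogate has a threshold above $1/c$. A reweighting of BFF reaches $1/c$ (Theorem 3.5).
- On the dynamics of ZIY's control experiment, with zero reward and $\gamma\ge0.95$, one smooth feature makes BFF diverge. On another problem BFF fails even with a lookup table (Section 4).

## 2 Models and key ideas

### 2.1 Continuous state space

The state space is the torus $(\mathbb R/2\pi\mathbb Z)^d$, the action set is finite, and

$$\Delta s_m=s_{m+1}-s_m=\mu(s_m,a_m)\epsilon+\sigma\sqrt\epsilon\,Z_m,\qquad Z_m\sim N(0,I).$$

Actions come from a behavior policy $b(a|s)$ that is bounded away from zero. The reward $r$ is bounded.

The chain satisfies Doeblin's condition. It therefore has a unique stationary law $\rho(s,a)$ and obeys the strong law of large numbers from any start. Expectations, inner products and norms refer to the stationary chain.

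Let $Q_\theta=\theta^\top\phi$, where the features are bounded and linearly independent in $L^2(\rho)$. For a policy $\pi$ write $\Pi Q(s)=\sum_a\pi(a|s)Q(s,a)$, and put $V_\theta=\Pi Q_\theta$. In *$Q$-evaluation*, $\pi$ is fixed. In *$Q$-control*, $\pi$ is greedy for $Q_\theta$, with fixed tie-breaking. In both cases we take $\nabla V_\theta=\Pi\phi$. Set

$$j_m(\theta)=r(s_{m+1},s_m,a_m)+\gamma V_\theta(s_{m+1})-Q_\theta(s_m,a_m),\qquad \delta(\theta)=\mathbb E[j_m(\theta)\mid s_m,a_m].$$

All the methods we consider have the form

$$\theta_{m+1}=\theta_m-\eta_mF_m(\theta_m),\qquad F_m(\theta)=j_m(\theta)\,\big(G_m-\phi(s_m,a_m)\big).\tag{1}$$

TD and $Q$-learning take $G_m=0$. US takes $G_m=\gamma\nabla V_\theta(s'_{m+1})$, with an independent next state drawn from $(s_m,a_m)$. BFF takes

$$G_m=\hat G_m:=\gamma\sum_{i=1}^n\alpha_i\nabla V_\theta(s_m+\Delta s_{m+i}),\qquad \sum_i\alpha_i=1.$$

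The real weights $\alpha_i$ are arbitrary but fixed. We also introduce a reweighted method, $\mathrm{BFF}_\lambda$, for $\lambda\ge0$:

$$G_m=(1+\lambda)\hat G_m-\lambda\sum_ab(a|s_m)\phi(s_m,a).$$

It uses $b$ but not the dynamics, and $\mathrm{BFF}_0$ is BFF.

**Three parameters.** Let $PV(s,a)=\mathbb E[V(s_{m+1})\mid s_m=s,a_m=a]$ and $\bar PV(s)=\sum_ab(a|s)PV(s,a)$.

The *policy mismatch* $c\ge0$ is given by

$$c^2=\sup_s\chi^2\big(\pi(\cdot|s)\,\|\,b(\cdot|s)\big)\ \text{ in evaluation},\qquad c^2=\sup_{s,a}\frac1{b(a|s)}-1\ \text{ in control}.$$

Let $\kappa\in[0,1]$ be the least constant such that

$$\operatorname{Var}_{a\sim b(\cdot|s)}PV(s,a)\le\kappa^2\operatorname{Var}\big(V(s_{m+1})\mid s_m=s\big)$$

for all $s$ and all bounded $V$. This is the largest maximal correlation [Rényi, 1959] between the action and the next state. The *action strength* is

$$\tau=\frac{\gamma\kappa}{\sqrt{1-\gamma^2}}.$$

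Let $\nu_s$ be the law of $\Delta s_m$ given $s_m=s$, with the action drawn from $b$. The *state variation* is

$$\zeta=\frac{(1+c^2)\,\ell}{1-\gamma},\qquad \ell=\sum_i|\alpha_i|\sup_s\mathbb E\big[\chi^2(\nu_{s_{m+i}}\|\nu_s)\mid s_m=s\big]^{1/2}.$$

If $\mu$ and $b$ do not depend on the state, then $\zeta=0$ and the increments are independent. We do not assume this independence in general.

**Action-blind rules.** Let $\mathcal F_m$ be generated by $s_0,a_0,\dots,a_{m-1},s_m$ and by any auxiliary randomness independent of the trajectory. We call the rule (1) *action-blind* if:

- the $G_m$ are uniformly bounded;
- $G_m$ is $\mathcal F_{m+k}$-measurable for some fixed $k\ge1$;
- $G_m$ is conditionally independent of $(a_m,s_{m+1})$ given $\mathcal F_m$.

Such a rule may use the whole past and even the model. When $\nu_s$ does not depend on $s$, it may also use any bounded function of the next $n$ increments. In that case $\mathrm{BFF}_\lambda$ with a fixed target policy is action-blind. *Ideal* $\mathrm{BFF}_\lambda$, which draws its increments afresh from $\nu_{s_m}$, is always action-blind.

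**Why BFF can fail.** Define

$$B=I-\gamma P\Pi,\qquad \hat B=I-\gamma\bar P\Pi.$$

With zero reward, $\theta^\top\mathbb EF_m(\theta)$ equals $\|BQ_\theta\|^2$ for US. For BFF it is $\langle BQ_\theta,\hat BQ_\theta\rangle$, up to an error controlled by $\zeta$. The relevant quantity is therefore the angle between $BQ$ and $\hat BQ$. This angle can be obtuse even when the two functions differ by only $O(\epsilon)$.

### 2.2 Discrete state space

On a finite lattice, taking the indicators of state-action pairs as features in (1) gives the tabular algorithms of ZIY. The definitions above carry over. We use this setting only in Section 4.2.

### 2.3 Related work

The closest results are the upper bounds of Zhu and Ying [2020] and ZIY. We know of no earlier divergence example or stability threshold for BFF.

Off-policy divergence of bootstrapping methods goes back to Baird [1995] and Tsitsiklis and Van Roy [1996]. Our exponentially growing feature is a smooth relative of the latter's $\theta\to2\theta$ example. Our use of stationarity follows Tsitsiklis and Van Roy [1997].

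Yu and Bertsekas [2010] and Scherrer [2010] bound the error of linear fixed-point methods for given features. Scherrer interprets these methods as oblique projections, and the step from an angle to an error bound in Theorem 3.4 follows that idea. Amortila, Jiang and Szepesvári [2023] find optimal approximation factors for off-policy value estimation. What we add is the exact extremal angle for BFF over all features and dynamics.

Kobeissi and Bach [2022] study TD and single-sample residual gradients for diffusions. Mou [2026] uses ellipticity to analyze a fitted $q$-learning method. Those algorithms do not borrow increments.

## 3 Theoretical results

We call a method **stable** if there are $C_1,C_2>0$ with

$$\theta^\top\mathbb EF_m(\theta)\ge C_1|\theta|^2-C_2\quad\text{for all }\theta.$$

The mean flow $\dot\theta=-\mathbb EF_m(\theta)$ then stays bounded. In evaluation this flow is affine, so it converges exponentially to a unique equilibrium.

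For a problem with zero reward and one feature, the exact solution is $\theta=0$. We say that a method **diverges** on it if there is $\bar\eta>0$ with the following property. For every $\theta_0>0$ and all nonincreasing steps $\eta_m\in(0,\bar\eta]$ with $\sum\eta_m=\infty$, we have $\theta_m\to+\infty$ almost surely. Constant steps are included. In each of our divergent examples, US with small steps of this kind converges to $0$ almost surely.

### 3.1 The error at each step

The first lemma bounds $\tau$ and $\zeta$ in terms of the dynamics. Put $\bar\mu(s)=\sum_ab(a|s)\mu(s,a)$ and

$$D^2=\sup_s\sum_ab(a|s)\,|\mu(s,a)-\bar\mu(s)|^2.$$

**Lemma 3.1.** *Suppose that $|\mu|\le M$, that $M\sqrt\epsilon\le\sigma$, and that*

$$\max_a|\mu(s,a)-\mu(s',a)|+M\|b(\cdot|s)-b(\cdot|s')\|_1\le L|s-s'|.$$

*Then $\kappa^2\le e^{5M^2\epsilon/\sigma^2}\epsilon D^2/\sigma^2$ and $\ell\le CL\epsilon$, where $C$ depends only on $d$ and the weights. In particular, if $\gamma=e^{-\beta\epsilon}$, then*

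$$\limsup_{\epsilon\to0}\tau\le\frac{D}{\sigma\sqrt{2\beta}},\qquad \limsup_{\epsilon\to0}\zeta\le\frac{C(1+c^2)L}{\beta}.$$

The second lemma controls the borrowing error without any smoothness of $Q$. Write

$$J_m(Q)=Q(s_m,a_m)-\gamma\Pi Q(s_{m+1}),\qquad H_m(Q)=Q(s_m,a_m)-\gamma\sum_i\alpha_i\Pi Q(s_m+\Delta s_{m+i}).$$

**Lemma 3.2.** *For bounded $Q$, let $u=BQ$ and $\hat u=\hat BQ$. Put $x=\mathbb E[\hat u\mid s]$, $y=\hat u-x$ and $g=\hat u-u$. Then $\mathbb E[y\mid s]=\mathbb E[g\mid s]=0$ and*

$$\|g\|\le\tau\big(\|x\|+c\|y\|\big).\tag{2}$$

*For every bounded function $J$ of $(s_m,a_m,s_{m+1})$,*

$$\big|\mathbb E[J\,H_m(Q)]-\mathbb E[J\,\hat u(s_m,a_m)]\big|\le\zeta\sqrt{1-\gamma}\,\|J\|\,\|\hat u\|.\tag{3}$$

*Moreover,*

$$\big|\mathbb E[J_m(Q)H_m(Q)]-\langle u,\hat u\rangle\big|\le\zeta\|\hat u\|^2.\tag{4}$$

Both lemmas are proved in Appendix A. The sharp lower bounds come from diffusions that asymptotically attain equality in (2), for any ratio $\|y\|/\|x\|$. These are built in Appendix B.

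### 3.2 The stability threshold

Let $\omega_\lambda(t)$ be the smaller eigenvalue of

$$\begin{pmatrix}1+\lambda&-t/2\\-t/2&1-tc\end{pmatrix}.$$

It is positive exactly when $t^2<4(1+\lambda)(1-tc)$. For $\lambda=0$ this means

$$t<\tau_*(c):=2\big(\sqrt{1+c^2}-c\big).$$

**Theorem 3.3.** *The following hold for both $Q$-evaluation and $Q$-control.*

1. *If $\tau<\tau_*(c)$ and $\zeta<\omega_0(\tau)$, then BFF is stable for all features and rewards.*
2. *Fix a state-independent $b$ on at least two actions and, in evaluation, a state-independent $\pi$. Let $t>\tau_*(c)$ and $\zeta_0>0$. There are a smooth drift on the circle and a $\sigma>0$ such that, for $\gamma=e^{-\epsilon}$ and all small $\epsilon$, we have $\tau\le t$ and $\zeta\le\zeta_0$, and BFF diverges for one smooth feature.*

The proof is in Appendix C. In part 2, the drift and $\nabla V_\theta$ (for $\theta>0$) do not depend on $\epsilon$, and $\delta_*=0$. Thus smoothness, realizability and a small time step together do not ensure stability.

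### 3.3 The distance between the limits

For $0<t<\tau_*(c)$, define $\Phi=\Phi(t,c)\in(0,\pi/2)$ by

$$\begin{aligned}\sin\Phi&=t\sqrt{1+c^2}&&\text{if }t\le\frac c{1+c^2},\\[2pt] \tan\Phi&=\frac{t\big(2-tc+2\sqrt{(1+c^2)(1-tc)}\big)}{4-4tc-t^2}&&\text{otherwise.}\end{aligned}\tag{5}$$

In $Q$-evaluation, let $\theta_*$ minimize $\|\delta(\theta)\|$, and put $\delta_*=\|\delta(\theta_*)\|$. Let $\hat\theta$ be the equilibrium of BFF.

**Theorem 3.4.** *Consider $Q$-evaluation, and let $0<t<\tau_*(c)$.*

1. *If $\tau\le t$ and $\zeta<\omega_0(t)\cos\Phi$, then for all features and rewards,*

$$\|\delta(\hat\theta)-\delta(\theta_*)\|\le\frac{\delta_*\sin\Phi+\zeta\sqrt{1-\gamma}\,\|j_m(\theta_*)\|}{\cos\Phi-\zeta/\omega_0(t)}.$$

2. *Fix state-independent $b$ and $\pi$ on at least three actions. There is a sequence of smooth one-feature problems with $\tau\le t$, $\zeta\to0$ and $\|j_m(\theta_*)\|=\delta_*>0$, along which*

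$$\|\delta(\hat\theta)-\delta(\theta_*)\|/\delta_*\to\tan\Phi.$$

The proof is in Appendix D. The residual $\delta(\theta_*)$ is orthogonal to $\delta(\hat\theta)-\delta(\theta_*)$. So, as the terms in $\zeta$ vanish, the worst value of $\|\delta(\hat\theta)\|/\delta_*$ is exactly $1/\cos\Phi$. On-policy, with $t=D/(\sigma\sqrt{2\beta})$, this factor is

$$\frac{4+t^2}{4-t^2}=\frac{8\beta\sigma^2+D^2}{8\beta\sigma^2-D^2}.$$

At fixed $\gamma$, Lemma 3.1 allows $t=O(\sqrt\epsilon)$, so $\tan\Phi=O(\sqrt\epsilon)$. Appendix D shows that this order is attained. An $O(\epsilon\delta_*)$ bound on the distance between the limits therefore cannot be uniform over features.

### 3.4 The best action-blind rule

**Theorem 3.5.** *The following hold for both $Q$-evaluation and $Q$-control.*

1. *Let $\tau c<1$, and choose $\lambda\ge0$ with $\tau^2<4(1+\lambda)(1-\tau c)$. Then ideal $\mathrm{BFF}_\lambda$ is stable for all features and rewards. So is $\mathrm{BFF}_\lambda$, provided $(1+\lambda)\zeta<\omega_\lambda(\tau)$.*
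2. *If $tc>1$, the example in Theorem 3.3(2) can be chosen so that every action-blind rule diverges on the same feature. For any $\lambda$ fixed in advance, $\mathrm{BFF}_\lambda$ can be made to diverge on it too.*

The proof is in Appendix C. On-policy, $c=0$ and reweighting removes the threshold. In control, $c\ge1$, and the largest possible gain over BFF is the factor

$$\frac{1/c}{\tau_*(c)}=\frac{1+\sqrt{1+c^{-2}}}2\le\frac{1+\sqrt2}2<1.21.$$

This factor tends to $1$ as the number of actions grows.

The restriction to action-blind rules is necessary. Suppose that $\mu$ does not depend on the state, and multiply the one-step BFF update by $\mathbf 1\{a_{m+1}=a_m\}/b(a_m|s_{m+1})$. Conditioning on $\mathcal F_{m+1}$ shows that, at each fixed $\theta$, its mean equals that of US.

## 4 Examples

In both examples $\zeta=0$, so the failure is due entirely to the mismatch of actions. The proofs are in Appendix E.

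### 4.1 Continuous state space

ZIY's control experiment on the circle uses $\mu(s,a)=a\in\{\pm1\}$, $\epsilon=2\pi/32$, $\sigma=0.2$ and a uniform behavior policy.

**Theorem 4.1.** *Take these dynamics, zero reward and any $\gamma\in[0.95,1)$. There is a smooth feature on which every action-blind $Q$-control rule diverges. In particular, $\mathrm{BFF}_\lambda$ diverges for all $n$, all weights and all $\lambda\ge0$.*

This does not conflict with their experiment, which uses a neural network and a nonzero reward.

### 4.2 Tabular case

Take $N$ equally spaced states on the circle, with $\xi=2\pi/N$, $\epsilon=\xi^2$ and $\gamma=1-\epsilon/2$. The behavior policy chooses uniformly between two actions, $+$ and $-$. Fix $t>2$ and set

$$\mu(+)=\frac t2,\qquad\mu(-)=-\frac{3t}2,\qquad \mathbb P(\Delta s_m=\pm\xi\mid a_m=a)=\frac{1\pm\mu(a)\xi}2.$$

Then $\mathbb E[\Delta s_m\mid s_m,a_m]=\mu(a_m)\epsilon$, as in ZIY's model. The reward is $\mathbf 1\{a=+\}$, and $Q^*$ denotes the optimal table.

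**Theorem 4.2.** *Let $N$ be large. Run one-step tabular BFF control with nonincreasing steps $\eta_m\le1/2$ such that $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. For Lebesgue-almost every initial table, the probability of converging to $Q^*$ is zero.*

## 5 Conclusion

With linear features and slow variation in the state, BFF has worst-case stability threshold $2(\sqrt{1+c^2}-c)$. Refining the time step at a fixed discount rate does not avoid it, and neither does borrowing a larger fixed number of steps. Action-blind rules can raise it to $1/c$ and no further. Our positive results do not cover nonlinear function classes or behavior policies that change during training.

## 6 Broader Impact

This work is theoretical. It identifies conditions under which a method designed for stability can diverge, which matters when such a method is used to control a physical system.

## Appendices

### A Proofs of Lemmas 3.1 and 3.2

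**Proof of Lemma 3.1.** Projection to the torus cannot increase $\chi^2$-divergence, so we work in $\mathbb R^d$. Let $p_0$ be the standard normal density and $\psi_v(z)=e^{v\cdot z-|v|^2/2}$.

Fix $s$. After centering and scaling, the increment under action $a$ has density $p_a=p_0\psi_{v_a}$, where $v_a=(\mu(s,a)-\bar\mu(s))\sqrt\epsilon/\sigma$. Write $\mathbb E_a$ for the average under $b$, and let $\bar p=\mathbb E_ap_a$.

Jensen's inequality gives $\bar p\ge p_0e^{-\mathbb E_a|v_a|^2/2}$. Also $\mathbb E_a(p_a-\bar p)^2\le\mathbb E_a(p_a-p_0)^2$. By Cauchy–Schwarz, the squared maximal correlation at $s$ is at most

$$\mathbb E_a\int\frac{(p_a-\bar p)^2}{\bar p}\le e^{\mathbb E_a|v_a|^2/2}\,\mathbb E_a\big(e^{|v_a|^2}-1\big).$$

Now use $e^w-1\le we^w$, $|v_a|^2\le4M^2\epsilon/\sigma^2$ and $\mathbb E_a|v_a|^2\le\epsilon D^2/\sigma^2\le M^2\epsilon/\sigma^2$. This gives the bound on $\kappa$.

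Without centering, the scaled law $\nu_s$ has density $p_0q_s$, where

$$q_s=\sum_ab(a|s)\psi_{w_a(s)},\qquad w_a(s)=\mu(s,a)\sqrt\epsilon/\sigma.$$

On $|w|\le1$ we have $\psi_w\ge e^{-|z|-1/2}$ and $|\nabla_w\psi_w|\le(1+|z|)e^{|z|}$. Write

$$q_{s'}-q_s=\sum_a\big(b(a|s')-b(a|s)\big)\big(\psi_{w_a(s')}-1\big)+\sum_ab(a|s)\big(\psi_{w_a(s')}-\psi_{w_a(s)}\big).$$

Then $|q_{s'}-q_s|\le(1+|z|)e^{|z|}L\sqrt\epsilon\,|s-s'|/\sigma$. Hence

$$\chi^2(\nu_{s'}\|\nu_s)\le C_dL^2\epsilon|s-s'|^2/\sigma^2.$$

Since $\mathbb E[|s_{m+i}-s_m|^2\mid s_m]\le i^2(d+1)\sigma^2\epsilon$, we get $\ell\le CL\epsilon$. The two limits follow. ∎

**Proof of Lemma 3.2.** Put $V=\Pi Q$ and $f=V-\gamma\bar PV$. Then $g=\gamma(P-\bar P)V$ has conditional mean zero given $s$, and so does $y$.

We have $f=\Pi\hat u=x+\sum_a(\pi-b)y$. By Cauchy–Schwarz,

$$\|f\|\le\|x\|+c\|y\|\le\sqrt{1+c^2}\,\|\hat u\|.\tag{A.1}$$

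By stationarity, $\mathcal V:=\mathbb E\operatorname{Var}(V(s_{m+1})\mid s_m)=\|V\|^2-\|\bar PV\|^2$. Expanding the squares gives

$$\|f\|^2-(1-\gamma^2)\mathcal V=\|\gamma V-\bar PV\|^2\ge0.\tag{A.2}$$

Thus $\|g\|\le\gamma\kappa\sqrt{\mathcal V}\le\tau\|f\|$, which proves (2).

Set $K=\gamma\sqrt{(1+c^2)/(1-\gamma^2)}$. Then (A.1) and (A.2) give $\gamma\sqrt{\mathcal V}\le K\|\hat u\|$.

Given $\mathcal F_{m+i}$, the increment $\Delta s_{m+i}$ has law $\nu_{s_{m+i}}$. Therefore

$$\big|\mathbb E[V(s_m+\Delta s_{m+i})\mid\mathcal F_{m+i}]-\bar PV(s_m)\big|^2\le\chi^2(\nu_{s_{m+i}}\|\nu_{s_m})\operatorname{Var}\big(V(s_{m+1})\mid s_m\big).$$

For $i\ge1$, the variable $J$ is $\mathcal F_{m+i}$-measurable. So the left side of (3) is at most

$$\gamma\ell\sqrt{\mathcal V}\,\|J\|\le\ell K\|J\|\|\hat u\|.$$

Since $\ell K\le\zeta\sqrt{1-\gamma}$, this proves (3).

Finally, $J_m(Q)=\hat u(s_m,a_m)-\gamma\big(V(s_{m+1})-\bar PV(s_m)\big)$ has norm at most $(1+K)\|\hat u\|$. Its conditional mean given $(s_m,a_m)$ is $u$. Since $K(1+K)\le(1+c^2)/(1-\gamma)$, (4) follows. ∎

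### B The extremal diffusions

Fix state-independent $b$ and $\pi$. Call a function of the action *standard* if it has mean $0$ and variance $1$ under $b$. Choose a standard $h_0$ with $\pi/b-1=ch_0$. If $c=0$, any standard function will do.

**Lemma B.1.** *Let $h$ be standard, let $t,\iota>0$, and let $X,Y\ge0$ satisfy $X+cY=1$. On the circle, take*

$$\mu(s,a)=\frac2R\Big(\big(1-\tfrac1R\big)t\,h(a)-\sin s\Big),\qquad\sigma=\frac{\sqrt2}R,\qquad\gamma=e^{-\epsilon}.$$

*For $R$ large and then all small $\epsilon$, we have $\tau\le t$ and $\zeta\le\iota$. Moreover, there are a smooth feature $\phi$ and a function $f(s)>0$ such that*

$$\hat B\phi=f\,(X+Yh_0),\qquad\big\|B\phi-f\,(X+Yh_0-th)\big\|\le\iota\|f\|.$$

*If $\pi$ is deterministic, then $\Pi\phi=\max_a\phi(\cdot,a)$.*

**Proof.** Here $\beta=1$, $D/(\sigma\sqrt2)=(1-1/R)t<t$ and $L=2/R$. Lemma 3.1 gives the bounds on $\tau$ and $\zeta$.

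Define

$$V(s)=\exp\big(-R\cos s+\sqrt R\sin s\big),\qquad f=V-\gamma\bar PV,\qquad\phi=\gamma\bar PV+f\,(X+Yh_0).$$

Since $\sum_a\pi(a)h_0(a)=c$, we have $\Pi\phi=\gamma\bar PV+f=V$. This gives the formula for $\hat B\phi$. It remains to show that $f>0$ and that $g=\gamma(P-\bar P)V$ is close to $tfh$.

Fix $R$, and let $\mathcal L=R^{-2}\partial_s^2-2R^{-1}\sin s\,\partial_s$. By Taylor expansion, $(\bar P\psi-\psi)/\epsilon\to\mathcal L\psi$ uniformly for each smooth $\psi$. Every weak limit $\rho_0$ of the stationary state laws therefore solves $\mathcal L^*\rho_0=0$.

Integrating once gives $(e^{-2R\cos s}\rho_0)'=Ce^{-2R\cos s}$, and periodicity forces $C=0$. So the stationary laws converge weakly to $\rho_0\propto e^{2R\cos s}$.

We have $V'/V=R\sin s+\sqrt R\cos s$, and direct differentiation gives

$$\mathcal LV/V=-\sin^2s+R^{-1}(\cos^2s+\cos s)-R^{-3/2}\sin s.$$

As $\epsilon\to0$, uniformly in $s$,

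$$f/\epsilon\to f_0=(1-\mathcal L)V=V\big(1+\sin^2s+O(R^{-1})\big),$$

$$g/\epsilon\to g_0=(\mu-\bar\mu)V'=t\,hV\big(2\sin s+O(R^{-1/2})\big).$$

In particular, $f>0$ for large $R$ and small $\epsilon$. Also $V^2\rho_0\propto e^{2\sqrt R\sin s}$, so

$$\lim_{\epsilon\to0}\frac{\|g-tfh\|^2}{\|f\|^2}=t^2\,\frac{\int\big((1-\sin s)^2+O(R^{-1/2})\big)^2e^{2\sqrt R\sin s}\,ds}{\int\big(1+\sin^2s+O(R^{-1})\big)^2e^{2\sqrt R\sin s}\,ds}.$$

As $R\to\infty$, the weight concentrates where $\sin s=1$. The ratio therefore tends to $0$.

If $\pi$ always chooses $a^*$, then $h_0$ is largest at $a^*$. Since $fY\ge0$, so is $\phi(s,\cdot)$. ∎

**Lemma B.2.** *Let $\theta_{m+1}=(1-\eta_mA_m)\theta_m$ with $\theta_0>0$. Suppose that $|A_m|\le C$ and that the averages of $A_m$ converge to $\bar A\ne0$. Let the steps be nonincreasing, with $\sum\eta_m=\infty$ and $\eta_m\le|\bar A|/(2C^2)$. Then $\theta_m>0$ for all $m$. Moreover, $\theta_m\to\infty$ if $\bar A<0$, and $\theta_m\to0$ if $\bar A>0$.*

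**Proof.** We have $|\eta_mA_m|\le1/2$, so $\theta_m>0$ and

$$|\log(1-\eta_mA_m)+\eta_mA_m|\le\eta_m^2C^2\le\eta_m|\bar A|/2.$$

Since the steps are nonincreasing with infinite sum, summation by parts gives $\sum_{m<k}\eta_mA_m\big/\sum_{m<k}\eta_m\to\bar A$. Summing the logarithms finishes the proof. ∎

### C Proofs of Theorems 3.3 and 3.5

**Stability.** Apply Lemma 3.2 to $Q=Q_\theta$. In control, use its greedy policy, whose mismatch is at most $c$. For $\mathrm{BFF}_\lambda$,

$$\theta^\top F_m(\theta)=\big(J_m(Q)-r\big)\big((1+\lambda)H_m(Q)-\lambda y(s_m,a_m)\big).$$

The reward contributes $O(|\theta|)$. By (4), the mean of the rest is within $(1+\lambda)\zeta\|\hat u\|^2$ of

$$\langle u,\hat u+\lambda x\rangle=(1+\lambda)\|x\|^2+\|y\|^2-\langle g,y\rangle.\tag{C.1}$$

For the ideal method it equals (C.1). By (2), the expression (C.1) is at least

$$(1+\lambda)\|x\|^2-\tau\|x\|\|y\|+(1-\tau c)\|y\|^2\ge\omega_\lambda(\tau)\|\hat u\|^2.$$

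The operator $\bar P$ is a contraction in $L^2$, so $\|V\|\le\|f\|/(1-\gamma)$. Since $Q=\hat u+\gamma\bar PV$, inequality (A.1) gives

$$\|Q\|\le\Big(1+\frac{\sqrt{1+c^2}}{1-\gamma}\Big)\|\hat u\|.$$

By linear independence of the features, $\|\hat u\|$ is at least a positive multiple of $|\theta|$, uniformly over greedy policies. This proves part 1 of both theorems.

**Divergence of BFF.** Take zero reward and the feature of Lemma B.1 with $h=h_0$. Write $u=B\phi$ and $\hat u=\hat B\phi$.

In control, let $\pi$ always choose the action that is least likely under $b$. This policy has mismatch exactly $c$ and is greedy for every $\theta>0$. The iterates stay positive by Lemma B.2, so control and evaluation give the same recursion.

Using $X+cY=1$, we have

$$\frac{\langle u,\hat u\rangle}{\|f\|^2}=X^2+Y^2-tY(X+cY)+O(\iota).\tag{C.2}$$

Choose $X=tY/2$. The main term becomes $Y^2(1-tc-t^2/4)$, which is negative for $t>\tau_*(c)$.

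BFF is the recursion of Lemma B.2 with $A_m=J_m(\phi)H_m(\phi)$. By (4), $\mathbb EA_m<0$ when $\iota$ is small. The strong law and Lemma B.2 give Theorem 3.3(2). For US the corresponding mean is $\|u\|^2>0$, so US converges.

**Divergence of all action-blind rules.** Now choose $X=0$ and $Y=1/c$. The main term of (C.2) is $(1-tc)/c^2<0$. In addition, we have the exact identity

$$\mathbb E[J_m(\phi)\mid\mathcal F_m]=x(s_m)=0.\tag{C.3}$$

An action-blind rule has $A_m=J_m(\phi)\big(\phi(s_m,a_m)-G_m\big)$. Conditional independence and (C.3) give $\mathbb E[J_m(\phi)G_m\mid\mathcal F_m]=0$.

Along each residue class modulo $k$, the variables $J_m(\phi)G_m$ are therefore bounded martingale differences. Their averages tend to zero almost surely. Hence the averages of $A_m$ tend to $\langle u,\phi\rangle$, whatever the rule.

The function $\phi-\hat u$ depends only on $s$, and $\mathbb E[u\mid s]=0$. So $\langle u,\phi\rangle=\langle u,\hat u\rangle<0$, and Lemma B.2 applies.

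Finally, since $x=0$, (C.1) bounds the mean coefficient of $\mathrm{BFF}_\lambda$ by $\langle u,\hat u\rangle+(1+\lambda)\zeta\|\hat u\|^2$. This is negative for small $\iota$, which completes the proof of Theorem 3.5(2). ∎

### D Proof of Theorem 3.4

**Lemma D.1.** *Let $0<t<\tau_*(c)$. In a real Hilbert space, suppose that $x$ is orthogonal to $y$ and $g$, that $x+y\ne0$, and that $\|g\|\le t(\|x\|+c\|y\|)$. Then the angle between $x+y$ and $x+y-g$ is at most $\Phi(t,c)$. Equality is attained in dimension three, with $\|g\|=t(\|x\|+c\|y\|)$.*

**Proof.** Put $X=\|x\|$ and $Y=\|y\|$, and normalize so that $X^2+Y^2=1$. Let $W=t(X+cY)$ and $p=\langle y,g\rangle$. Then $p\le YW\le1-\omega_0(t)<1$, and the angle $\varphi$ satisfies

$$\cos\varphi\ge\frac{1-p}{\sqrt{1-2p+W^2}},$$

with equality when $\|g\|=W$. The right side decreases for $p<W^2$ and increases for $p>W^2$. For given $X,Y$ there are therefore two cases.

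- If $W\le Y$, the largest angle occurs at $p=W^2$ and has $\sin\varphi=W$.
- If $W\ge Y$, it occurs at $p=YW$, that is, with $g$ parallel to $y$.

Suppose that $t\le c/(1+c^2)$. We always have $\sin\varphi\le\|g\|\le t\sqrt{1+c^2}$. At $Y=cX$ we have $W=t\sqrt{1+c^2}\le Y$, so this bound is attained.

Suppose instead that $t>c/(1+c^2)$. Then $W\le Y$ implies $Y>cX$, and on that arc $W$ decreases with $Y$. The first case is thus maximized at $W=Y$, where $g$ is again parallel to $y$. It suffices to consider parallel configurations.

With $q=Y/X$, these have

$$\cot\varphi=\frac{1-YW}{XW}=\frac{1+q^2}{t(1+cq)}-q.$$

For $c=0$, the minimum is $(4-t^2)/(4t)$, at $q=t/2$. For $c>0$, put $v=1+cq$ to get

$$\cot\varphi=\frac{(1-tc)v+(1+c^2)/v-(2-tc)}{tc^2}.$$

The minimum is at $v=\sqrt{(1+c^2)/(1-tc)}\ge1$. Rationalizing the numerator gives (5). ∎

**Part 1.** Theorem 3.3(1) shows that $\hat\theta$ exists. Assume $\hat\theta\ne\theta_*$, and put $Q=Q_{\hat\theta}-Q_{\theta_*}$. Then $u=BQ=\delta(\theta_*)-\delta(\hat\theta)$, and $u\perp\delta(\theta_*)$ by minimality.

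The equilibrium condition gives $\mathbb E[(J_m(Q)-j_m(\theta_*))H_m(Q)]=0$. By (3) and (4),

$$\langle u,\hat u\rangle-\zeta\|\hat u\|^2\le\langle\delta(\theta_*),\hat u\rangle+\zeta\sqrt{1-\gamma}\,\|j_m(\theta_*)\|\,\|\hat u\|.$$

Lemma D.1 gives

$$\langle u,\hat u\rangle\ge\|u\|\|\hat u\|\cos\Phi,\qquad\langle\delta(\theta_*),\hat u\rangle\le\delta_*\|\hat u\|\sin\Phi.$$

Appendix C gives $\langle u,\hat u\rangle\ge\omega_0(t)\|\hat u\|^2$, so $\|\hat u\|\le\|u\|/\omega_0(t)$. Divide by $\|\hat u\|$ and rearrange.

**Part 2.** With at least three actions, the mean-zero functions of the action contain a plane. So we can choose $X,Y,h$ in Lemma B.1 such that $(X,Yh_0,th)$ is an extremal triple of Lemma D.1. As $\iota\to0$, the angle $\varphi$ between $u=B\phi$ and $\hat u=\hat B\phi$ tends to $\Phi$.

Take the reward

$$r(s,a)=\hat u-\frac{\langle\hat u,u\rangle}{\|u\|^2}\,u.\tag{D.1}$$

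Then $\theta_*=0$, $j_m(\theta_*)=r$ and $\delta_*=\|\hat u\|\sin\varphi$. By (3) and (4),

$$\hat\theta=\frac{\mathbb E[rH_m(\phi)]}{\mathbb E[J_m(\phi)H_m(\phi)]}=\frac{\|\hat u\|}{\|u\|}\cdot\frac{\sin^2\varphi+O(\zeta)}{\cos\varphi+O(\zeta)}.$$

Hence $\|\delta(\hat\theta)-\delta(\theta_*)\|/\delta_*=|\hat\theta|\,\|u\|/\delta_*\to\tan\Phi$. ∎

**Fixed discount factor.** Fix $\gamma$ and $\sigma$. Take $\mu(s,a)=a\in\{\pm1\}$, uniform $b=\pi$, and $\phi=\cos ks$ with $k=\lceil\epsilon^{-1/2}\rceil$. Then $\zeta=0$ and

$$\hat u=\big(1-\gamma e^{-\sigma^2\epsilon k^2/2}\cos k\epsilon\big)\cos ks,\qquad g=-\gamma a\,e^{-\sigma^2\epsilon k^2/2}\sin(k\epsilon)\sin ks.$$

These functions are orthogonal, so $\tan\varphi=\|g\|/\|\hat u\|\asymp\sqrt\epsilon$. With the reward (D.1), $\|\delta(\hat\theta)-\delta(\theta_*)\|=\delta_*\tan\varphi$ exactly.

### E Proofs for the examples

**Proof of Theorem 4.1.** The stationary state law is uniform. Let $TV=\frac12\big(PV(\cdot,1)-PV(\cdot,-1)\big)$. For $w\in L^2$ define

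$$V=(I-\gamma\bar P)^{-1}|w|,\qquad\phi(s,a)=\gamma\bar PV(s)+a\,w(s).$$

Then $\max_a\phi=V$. For the greedy policy, $u=B\phi=a(w-\gamma TV)$. Thus (C.3) holds, and

$$\langle u,\phi\rangle=\|w\|^2-\gamma\langle w,TV\rangle=:\mathcal E(w).$$

By the argument following (C.3), it suffices to find a smooth $w$ with $\mathcal E(w)<0$. The feature is then smooth, because $\bar P$ has a smooth kernel. Since $\mathcal E$ is continuous on $L^2$, any $w\in L^2$ with $\mathcal E(w)<0$ is enough.

We have $\bar P\cos=p\cos$ and $T\cos=-q\sin$, where

$$p=e^{-\sigma^2\epsilon/2}\cos\epsilon>0.976,\qquad q=e^{-\sigma^2\epsilon/2}\sin\epsilon>0.194.$$

Take $w=-(1+\cos s)\operatorname{sign}(\sin s)$. Then $V=\frac1{1-\gamma}+\frac{\cos s}{1-\gamma p}$, and for $\gamma\ge0.95$,

$$\mathcal E(w)=\frac32-\frac{2\gamma q}{\pi(1-\gamma p)}<1.5-1.6<0.$$

For $\theta>0$, the gradient $\nabla V_\theta=V$ does not depend on $\theta$. Future increments are independent of $\mathcal F_{m+1}$. So every $\mathrm{BFF}_\lambda$ with small steps is action-blind on this problem. ∎

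**Proof of Theorem 4.2.**

*Step 1: the recursion near $Q^*$.* We have $Q^*(s,+)=1/(1-\gamma)$ and $Q^*(s,-)=\gamma/(1-\gamma)$. Every sampled residual vanishes at $Q^*$.

While $\|Q_m-Q^*\|_\infty<1/2$, the greedy action is $+$. The error $e_m=Q_m-Q^*$ then obeys

$$e_{m+1}=(I-\eta_mA_m)e_m,\tag{E.1}$$

where

$$A_m=\big(\mathbf 1_{(s_m,a_m)}-\gamma\mathbf 1_{(s_m+\Delta s_{m+1},+)}\big)\big(\mathbf 1_{(s_m,a_m)}-\gamma\mathbf 1_{(s_{m+1},+)}\big)^\top.$$

The stationary mean of $A_m$ is $\bar A=\hat B^\top B/(2N)$.

*Step 2: an unstable eigenvalue.* Let $z_a=\cos\xi+i\mu(a)\xi\sin\xi$ and $\bar z=(z_++z_-)/2$. On the functions $e^{is}v(a)$, the matrix $\hat B^\top B$ acts as

$$\begin{pmatrix}1-\gamma\bar z&0\\-\gamma\bar z&1\end{pmatrix}^{\!*}\begin{pmatrix}1-\gamma z_+&0\\-\gamma z_-&1\end{pmatrix}.$$

As $N\to\infty$, its eigenvalues tend to $2$ and $0$. Since $1-\gamma z_a=\epsilon(1-i\mu(a))+O(\epsilon^2)$, its determinant is $\epsilon^2(1-it/2)^2+O(\epsilon^3)$. The small eigenvalue therefore has real part

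$$\tfrac12\epsilon^2\big(1-t^2/4+o(1)\big)<0.$$

*Step 3: removing the noise.* We use the standard Poisson-equation and change-of-variable devices of stochastic approximation [Kushner and Yin, 2003].

The matrix $A_m$ is a function of the finite irreducible chain $w_m=(s_m,a_m,s_{m+1},a_{m+1},s_{m+2})$. Let $\Psi$ solve its Poisson equation, so that

$$A_m-\bar A=\big(\Psi(w_{m+1})-\mathbb E[\Psi(w_{m+1})\mid w_m]\big)+\big(\Psi(w_m)-\Psi(w_{m+1})\big).$$

After weighting by $\eta_m$, the first terms sum to an $L^2$-bounded martingale. The second terms give a convergent series by Dirichlet's test. Hence, almost surely,

$$S_m=\sum_{k\ge m}\eta_k(A_k-\bar A)\to0.$$

Fix such a trajectory. We have

$$(I-S_{m+1})(I-\eta_mA_m)=I-S_m-\eta_m\bar A+\eta_mS_{m+1}A_m.$$

So, for any solution of (E.1), the vectors $\tilde e_m=(I-S_m)e_m$ satisfy

$$\tilde e_{m+1}=\big(I-\eta_m(\bar A+o(1))\big)\tilde e_m.$$

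*Step 4: an unbounded solution.* By Step 2, we can choose $\alpha>0$ such that $U=-\bar A-\alpha I$ has an eigenvalue with positive real part and none on the imaginary axis.

The inertia theorem [Ostrowski and Schneider, 1962] states that, for a real matrix $U$ with no eigenvalue on the imaginary axis, there is a real symmetric $\Sigma$ with $U^\top\Sigma+\Sigma U\succ0$. Moreover, $\Sigma$ has as many positive eigenvalues as $U$ has eigenvalues with positive real part. For all large $m$, it follows that

$$\tilde e_{m+1}^\top\Sigma\tilde e_{m+1}\ge(1+2\alpha\eta_m)\,\tilde e_m^\top\Sigma\tilde e_m.$$

A solution started at a large time $k$ with $\tilde e_k^\top\Sigma\tilde e_k>0$ is therefore unbounded. So the vectors $e_k$ from which (E.1) converges to zero form a proper subspace $E_k$.

*Step 5: the exceptional initial tables.* The trajectory does not depend on the table. Each update agrees at every table with one of four affine maps, according to the two greedy choices.

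Each of these maps has linear part $I-\eta_mvw^\top$ with $|v|^2=|w|^2=1+\gamma^2<2$, and so is invertible. Preimages of null sets under an update are therefore null.

If $Q_m\to Q^*$, then $Q_k\in Q^*+E_k$ for all large $k$. This confines $Q_0$ to a countable union of null sets. Fubini's theorem finishes the proof. ∎
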